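# A Computational Transition Among Improper Priors in Balanced Random Effects Models With Two-Factor Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hobert and Casella (1996) urged that a posterior be proved proper before it is simulated, and proposed using flat prior posterior draws to locate the restricted maximum likelihood (REML) estimate. We establish limits on both steps for balanced data with positive mean squares. The models have $K$ crossed random factors at $s$ levels, laid out in an orthogonal array of strength four, with all main effects and any set of two-factor interactions. Each effect variance has the prior $(\sigma^2)^{-(a+1)}$. For fixed rational $a\le-1$, every proper posterior can be approximately sampled in polynomial time. For each $s$ and each negative rational $a$ close enough to zero, this is impossible unless NP = RP. Maximizing the restricted likelihood over nonnegative variances is NP-hard for every $s$, although the REML equations have a closed form solution. For $s\ge4$, free exact draws from the flat prior posterior do not make the maximization tractable unless NP = RP. We also give an inequality that guarantees a unique local maximum. It is sharp for complete factorials with all two-factor interactions, where for $K\ge5$ it reduces to $s\ge2K-4$.

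KEYWORDS: Balanced Data; Computational Complexity; Log-Concavity; Power Prior; Restricted Likelihood; Variance Components.

## 1. INTRODUCTION

Variance components are commonly given improper priors of power form. Hobert and Casella (1996), hereafter HC, showed that the Gibbs sampler can return plausible output when the resulting posterior is improper, and they gave conditions for propriety. In their Section 3.2 they also proposed a use for the proper case. Under flat priors the marginal posterior of the variance components is proportional to the restricted likelihood, so the best of many posterior draws should be a good place to begin a search for the REML estimate.

One might hope to turn this advice into guarantees, at least for balanced data. There the REML equations are solved by equating mean squares to their expectations (Searle, Casella and McCulloch 1992). The only remaining difficulty is that variances cannot be negative.

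A small example shows that this difficulty matters. Consider an unreplicated $2\times2\times2$ experiment with random main effects and random two-factor interactions. Suppose each main effect has mean square 8, each interaction has mean square 50, and the error mean square is 1. The point with error variance 25 and all other variances zero is a strict local maximum of the restricted likelihood, although every interaction has an $F$ ratio of 50. The deviance (2.3) below is 29.53 there. It is only 28.81 when the error variance is 1, the interaction variances are 12.5, and the main effect variances are zero.

We ask two questions about such models as the number of factors grows. 1. Once propriety has been verified, can the posterior be simulated in polynomial time? 2. When it can, do the draws lead to the REML estimate in polynomial time? Provided NP $\ne$ RP, the answer to the first depends on the exponent of the prior, and the answer to the second is no.

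Section 2 describes the models, and Section 3 treats the restricted likelihood. Thompson (1962) solved the constrained problem for balanced models whose expected mean squares are ordered by a tree. Gross, Drton and Petrović (2012) gave bimodal examples for unbalanced one-way data, and Henn and Hodges (2014) reviewed multiple maxima in mixed models. Zwiernik, Uhler and Richards (2017) showed that hill climbing succeeds with high probability in linear covariance models with enough independent replicates. Our Theorems 1 and 2 give a threshold for uniqueness over all data sets, and show that the constraints alone make the problem NP-hard.

Section 4 treats sampling. Sun, Tsutakawa and He (2001) extended HC's propriety conditions. Román and Hobert (2012) proved that a block Gibbs sampler is geometrically ergodic under slightly stronger conditions, but this does not bound its cost as the model grows. Such bounds are available for crossed effects with known variances (Papaspiliopoulos, Roberts and Zanella 2020), and for hierarchical models with random data and a fixed number of hyperparameters (Ascolani and Zanella 2024). Our Theorems 3 and 4 concern worst-case data and arbitrarily many unknown variances. Ma et al. (2019) showed, by counting oracle queries, that sampling can be easier than optimization. Corollary 1 gives a separation of this kind for an ordinary analysis of variance. Section 5 lists what remains open, and the proofs are in the Appendix.

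## 2. BALANCED LINEAR MIXED MODELS

### 2.1 The Models

There are $K\ge2$ factors, each with $s\ge2$ levels, and we put $d=s-1$. The $n$ runs form an orthogonal array of strength four: for any four or fewer factors, all combinations of levels occur equally often. Complete factorials with equal replication are examples.

The interactions in the model are the edges of a simple graph $H$ on the factors, with edge set $E$ and maximum degree $\Delta\ge1$. A *term* $S$ is a factor $i$ or an edge $e$, so there are $r=K+|E|$ terms. The model is

$$\mathbf y=\mathbf 1\beta+\sum_S\mathbf Z_S\mathbf u_S+\boldsymbol\epsilon,\qquad \mathbf u_S\sim N(\mathbf 0,\sigma_S^2\mathbf I),\qquad \boldsymbol\epsilon\sim N(\mathbf 0,\sigma_\epsilon^2\mathbf I). \tag{2.1}$$

The random vectors are independent, and $\mathbf Z_S$ is the incidence matrix of the levels, or pairs of levels, of $S$.

Let $\mathbf P_S$ be the usual analysis of variance projection for $S$, and let $\mathbf P_\emptyset$ project onto the constants. These projections are mutually orthogonal, with ranks $d_i=d$ and $d_e=d^2$. The mean squares are $m_S=\mathbf y'\mathbf P_S\mathbf y/d_S$. The error has $d_0=n-1-\sum_Sd_S$ degrees of freedom and mean square $m_0$. *We assume throughout that $d_0>0$ and that all mean squares are positive.* The latter holds with probability one.

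Define

$$x_i=\frac{n\sigma_i^2}{s\sigma_\epsilon^2},\quad x_e=\frac{n\sigma_e^2}{s^2\sigma_\epsilon^2},\quad \lambda_e=1+x_e,\quad z_i=1+\sum_{e\ni i}x_e,\quad \lambda_i=z_i+x_i. \tag{2.2}$$

We have $\mathbf Z_i\mathbf Z_i'=(n/s)(\mathbf P_\emptyset+\mathbf P_i)$, and $\mathbf Z_e\mathbf Z_e'=(n/s^2)(\mathbf P_\emptyset+\mathbf P_i+\mathbf P_j+\mathbf P_e)$ for $e=\{i,j\}$. Hence $m_S$ has expectation $\sigma_\epsilon^2\lambda_S$. Up to an additive constant, the restricted likelihood $L_r$ satisfies

$$-2\log L_r=(n-1)\log\sigma_\epsilon^2+\sum_Sd_S\log\lambda_S+\frac{Q(\mathbf x)}{\sigma_\epsilon^2},\qquad Q(\mathbf x)=d_0m_0+\sum_S\frac{d_Sm_S}{\lambda_S}. \tag{2.3}$$

The function $Q$ lies between the error sum of squares SSE and the corrected total sum of squares SST.

### 2.2 Priors and Propriety

We use HC's priors with a common exponent for the effect variances:

$$\pi(\beta)\propto1,\qquad \pi(\sigma_S^2)\propto(\sigma_S^2)^{-(a+1)},\qquad \pi(\sigma_\epsilon^2)\propto(\sigma_\epsilon^2)^{-(b+1)}.$$

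Flat priors correspond to $a=b=-1$. Put $\alpha=-a$ and $\nu=n-1+2ra+2b$. After $\beta$ and the effects are integrated out, the integral over $\sigma_\epsilon^2$ at fixed $\mathbf x$ is finite exactly when $\nu>0$. It gives

$$\pi(\mathbf x\mid\mathbf y)\propto Q(\mathbf x)^{-\nu/2}\prod_Sx_S^{\alpha-1}\lambda_S^{-d_S/2}. \tag{2.4}$$

The posterior is therefore proper if and only if

$$-d/2<a<0\qquad\text{and}\qquad\nu>0. \tag{2.5}$$

For sufficiency use $\lambda_S\ge1+x_S$, and for necessity integrate over a single $x_i$. These are the counterparts of the three conditions in HC's Theorem 1.

Given $\mathbf x$, the error variance is inverted gamma, and given all the variances, the remaining parameters are normal. By sampling the posterior we therefore mean sampling (2.4).

In statements about computation, $a$ and $b$ are fixed rationals. The input consists of the design, the graph and rational data, all written out in full. A sampler is *within $\delta$* if its output is within total variation distance $\delta$ of its target. Digits beyond the last one computed are regarded as uniformly random.

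## 3. LIKELIHOOD ESTIMATION

All maxima are taken over $\sigma_\epsilon^2>0$ and $\sigma_S^2\ge0$. We first identify designs in which there are no spurious local maxima for a good starting value to avoid.

**Theorem 1.** Consider the inequality

$$2(n-1)(s+3-2\Delta)\ \ge\ K\Delta(s-1)(s+1)^2. \tag{3.1}$$

1. If (3.1) holds, then for every data set with positive mean squares the restricted likelihood has exactly one local maximum.
2. Suppose that $H$ is $\Delta$-regular and that $d_0\ge Kd(\Delta-1)^2/(2\Delta-1)$. If (3.1) fails, then there are at least two local maxima for all data in a nonempty open set.

The condition on $d_0$ holds in every complete factorial, because there $d_0\ge\binom K3d^3$ and $\Delta\le K-1$. Thus (3.1) is the exact criterion for a complete factorial with all two-factor interactions.

With three factors the criterion is $n\ge1+3(s+1)^2$. A $2^3$ experiment needs four replicates, and an unreplicated $s^3$ experiment needs five levels. With $K\ge5$ the criterion is $s\ge2K-4$, whatever the number of replicates.

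For large $n$, (3.1) allows each factor to enter as many as $(s+2)/2$ interactions. Twice that number is enough for intractability.

**Theorem 2.** Fix $s\ge2$. It is NP-hard to find variance components at which $\log L_r$ is within 1 of its maximum. This holds for models with $\Delta=s+2$, and also for models containing all two-factor interactions.

## 4. SAMPLING FROM PROPER POSTERIORS

### 4.1 Flat Priors

Under flat priors, the likelihoods in Theorem 2 are posterior densities whenever (2.5) holds. Nevertheless they can be sampled efficiently. Once the main effect variances are integrated out, a suitable change of scale for each interaction variance removes the multimodality.

**Theorem 3.** Fix $a\le-1$ and $b$, and consider all models (2.1) and data for which the posterior is proper.

1. For each value of $\sigma_\epsilon^2$ there are smooth increasing functions $w_e$ such that the posterior density of $(w_e(x_e))_{e\in E}$, given $\sigma_\epsilon^2$, is log-concave.
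2. A randomized algorithm samples the posterior within $\delta$ in time polynomial in the input length and $1/\delta$.

There is no restriction on the graph or on the sizes of the mean squares. With Theorem 2, this limits every method that converts posterior draws into an estimate, including the one proposed by HC.

**Corollary 1.** Fix $s\ge4$, and consider models whose flat prior posterior is proper. Suppose a polynomial time algorithm, supplied with independent exact draws from that posterior, always has probability at least $2/3$ of finding a point where $\log L_r$ is within 1 of its maximum. Then NP = RP.

### 4.2 Priors Near the Boundary of Propriety

Condition (2.5) draws no distinction between $a=-1$ and a negative value of $a$ close to zero, provided both satisfy it. Computationally they differ.

**Theorem 4.** For each $s\ge2$ there is an $\alpha_0>0$ with the following property. Fix $a\in(-\alpha_0,0)$ and $b$. Unless NP = RP, no polynomial time algorithm samples the posterior within $1/2$ for all models with $s$ levels, $\Delta=3$ and a proper posterior. If $s\ge4$, this remains true for models that satisfy (3.1).

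For $s\ge4$, the hard data sets have a unimodal restricted likelihood, and their flat prior posteriors can be sampled in polynomial time. The difficulty is thus created by the prior.

The mechanism is a remnant of HC's example with $a=0$, where infinite mass lies near a zero variance. For $a$ slightly below zero that mass is finite, but it can rival the mass near the value favored by the data. Each interaction then behaves as a switch, and the main effects couple the switches.

## 5. DISCUSSION

Unless NP = RP, a propriety check cannot be strengthened into a guarantee of efficient simulation, and efficient simulation cannot be strengthened into a guarantee of finding the REML estimate. Both failures occur for balanced data.

These are worst-case statements. The hard instances use replicated fractional factorials, so that $n$ is polynomial in $K$. The algorithm of Theorem 3 relies on general methods for log-concave densities, and we make no claim that the Gibbs sampler matches its running time.

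We have not located the transition between Theorems 3 and 4, or shown that it occurs at a single value of $a$. In particular the case $a=-1/2$, a flat prior on each standard deviation, is open.

## APPENDIX: THEOREM PROOFS

Put $\ell(\lambda,\mu)=\log\lambda+\mu/\lambda$ and $D=d^2/2$. For a nonnegative vector $\boldsymbol\mu$ indexed by the terms, define

$$F_{\boldsymbol\mu}(\mathbf x)=\sum_Sd_S\,\ell(\lambda_S,\mu_S),\qquad \pi_{\boldsymbol\mu}(\mathbf x)\propto e^{-F_{\boldsymbol\mu}(\mathbf x)/2}\prod_Sx_S^{\alpha-1}.$$

The posterior of $\mathbf x$ given $\sigma_\epsilon^2$ is $\pi_{\boldsymbol\mu}$ with $\mu_S=m_S/\sigma_\epsilon^2$.

### A.1 Proof of Theorem 1

Use the coordinates $\xi_0=\sigma_\epsilon^2>0$ and $\xi_S=\sigma_\epsilon^2x_S\ge0$, which are constant multiples of the variance components. The expected mean squares are the linear forms

$$\Lambda_0=\xi_0,\qquad\Lambda_e=\xi_0+\xi_e,\qquad\Lambda_i=\xi_0+\xi_i+\sum_{e\ni i}\xi_e.$$

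In this proof, sums over $S$ include the error index 0. Then (2.3) equals $F=\sum_Sd_S\ell(\Lambda_S,m_S)$, and its sublevel sets are compact.

Put $g_S=d_S(\Lambda_S-m_S)/\Lambda_S^2$, and $G_e=g_e+g_i+g_j$ for $e=\{i,j\}$. The partial derivatives of $F$ with respect to $\xi_0$, $\xi_e$ and $\xi_i$ are $\sum_Sg_S$, $G_e$ and $g_i$. Call $\boldsymbol\xi$ *stationary* if

$$\sum_Sg_S=0,\qquad G_e\ge0,\qquad g_i\ge0,\qquad \xi_eG_e=\xi_ig_i=0$$

for all $e$ and $i$. Every local minimum is stationary.

*Step 1: the Hessian at a stationary point.* Let $\mathbf v\ne\mathbf0$ satisfy $v_eG_e=v_ig_i=0$ for all $e$ and $i$. If the Hessian is positive in every such direction, then $\boldsymbol\xi$ is a strict local minimum, by the standard second-order sufficient condition.

Put $\zeta_S=\Lambda_S(\mathbf v)/\Lambda_S(\boldsymbol\xi)$ and $w_S=\zeta_S-\zeta_0$. The second derivative in direction $\mathbf v$ is $\sum_S(d_S-2g_S\Lambda_S)\zeta_S^2$. We have $\sum_Sg_S\Lambda_S=\nabla F\cdot\boldsymbol\xi=0$ and $\sum_Sg_S\Lambda_S\zeta_S=\nabla F\cdot\mathbf v=0$. Also $G_e>0$ forces $w_e=0$. Therefore

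$$\sum_Sg_S\Lambda_S\zeta_S^2=\sum_Sg_S\Lambda_Sw_S^2=\sum_ig_i\Big(\Lambda_iw_i^2-\sum_{e\ni i}\Lambda_ew_e^2\Big).$$

Let $\theta_i=1-m_i/\Lambda_i\in[0,1)$ and $\rho_{ie}=\Lambda_e/\Lambda_i\in(0,1]$. The second derivative equals $\sum_iq_i(\theta_i)$, where

$$q_i(\theta)=\frac{d_0}K\zeta_0^2+\frac{d^2}2\sum_{e\ni i}(\zeta_0+w_e)^2+d(\zeta_0+w_i)^2+2d\theta\Big(\sum_{e\ni i}\rho_{ie}w_e^2-w_i^2\Big).$$

Each $q_i$ is affine in $\theta$, each $q_i(0)$ is nonnegative, and $\sum_iq_i(0)=\sum_Sd_S\zeta_S^2>0$. Since $\theta_i<1$, it suffices to show that $q_i(1)\ge0$ whenever $\theta_i>0$.

*Step 2: reduction to two variables.* If $\theta_i>0$, then $\xi_i=v_i=0$, and so $w_i=\sum_{e\ni i}\rho_{ie}w_e$. After this substitution $q_i(1)$ is concave in the $\rho_{ie}$, because $w_i^2$ has coefficient $-d$. We may therefore assume that $j\le\Delta$ of the $\rho_{ie}$ equal 1 and the rest equal 0. The case $j=0$ is trivial.

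Otherwise, let $w$ be the average of the $j$ corresponding $w_e$. Discarding the other squares and applying Jensen's inequality gives $q_i(1)\ge B_{j,1}(\zeta_0,w)$, where

$$B_{j,\theta}(\zeta,w)=\frac{d_0}K\zeta^2+\frac{d^2j}2(\zeta+w)^2+d(\zeta+jw)^2-2d\theta j(j-1)w^2.$$

With $A=d_0/K+d$,

$$B_{j,1}=\Big(A+\frac{d^2j}2\Big)\zeta^2+dj(d+2)\zeta w+\frac{dj}2(d+4-2j)w^2.$$

This form is nonnegative definite exactly when

$$(2A+d^2j)(d+4-2j)\ge dj(d+2)^2. \tag{A.1}$$

Inequality (A.1) rearranges to $A(d+4-2j)\ge dj(2+dj)$, so it holds for all $j\le\Delta$ if it holds for $j=\Delta$. Now $K(2A+d^2\Delta)\ge2(n-1)$, with equality when $H$ is regular. Hence (3.1) implies (A.1) at $j=\Delta$, and the two are equivalent for regular $H$. Under (3.1), then, every stationary point is a strict local minimum.

*Step 3: uniqueness.* We adapt to the boundary a principle used by Mäkeläinen, Schmidt and Styan (1981). Suppose there are two stationary points. Let $c$ be the infimum of the levels $t$ at which they lie in a common connected component $C_t$ of $\{F\le t\}$. The nested intersection $C=\bigcap_{t>c}C_t$ is compact and connected, contains both points, and lies in $\{F\le c\}$.

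A strict local minimum at level $c$ would be isolated in $\{F\le c\}$. Thus $C$ contains no stationary point at level $c$.

For small $\eta>0$, the projected gradient map $T(\boldsymbol\xi)=(\boldsymbol\xi-\eta\nabla F(\boldsymbol\xi))_+$ sends $C$ continuously into the parameter space. It fixes stationary points and strictly decreases $F$ at all other points of $C$. So $T(C)$ is compact and connected, contains both points, and has $\max_{T(C)}F<c$. This contradicts the definition of $c$ and proves part 1.

*Step 4: sharpness.* Let $H$ be regular and suppose (3.1) fails. Since (A.1) always holds for $j=1$, we have $\Delta\ge2$. Put

$$\bar\theta=\min\{1,\ d_0/(Kd(\Delta-1))\}.$$

We claim that $B_{\Delta,\bar\theta}(\zeta,1)<0$ for some $\zeta$. If $\bar\theta=1$, this follows from the failure of (A.1). If $\bar\theta<1$, the assumption on $d_0$ gives

$$B_{\Delta,\bar\theta}(-1,1)=d(\Delta-1)\{\Delta-1-\bar\theta(2\Delta-1)\}\le0,$$

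and the derivative in $\zeta$ there is $2d(\Delta-1)(1-\bar\theta)\ne0$. This proves the claim. By continuity we can fix $\theta\in(0,\bar\theta)$ with $B_{\Delta,\theta}(\zeta,1)<0$.

For small $\eta\ge0$, take the positive mean squares

$$m_i=1-\theta,\qquad m_e=1+\frac{2d\theta-\eta}{d^2},\qquad m_0=1-\frac{Kd\theta(\Delta-1)-|E|\eta}{d_0}.$$

At $\boldsymbol\xi^*=(1,0,\dots,0)$ we have $\sum_Sg_S=0$, $g_i=d\theta$ and $G_e=\eta$. When $\eta=0$, the feasible direction $v_0=\zeta$, $v_e=1$, $v_i=0$ has first derivative zero and second derivative $KB_{\Delta,\theta}(\zeta,1)<0$. Hence $F(\boldsymbol\xi')<F(\boldsymbol\xi^*)$ for some feasible $\boldsymbol\xi'$, and this persists for small $\eta>0$.

For such $\eta$, the point $\boldsymbol\xi^*$ minimizes $F$ on the $\xi_0$ axis, and all the other partial derivatives there are strictly positive. It is therefore a local minimum that is not global. The minimizer on that axis is the pooled mean square, which is continuous in $\mathbf y$, so the same strict inequalities hold for all nearby data. □

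### A.2 Proof of Theorem 2

Both reductions use the following result (Chlebík and Chlebíková 2006). Let $\tau(\Gamma)$ be the minimum size of a vertex cover of a 3-regular graph $\Gamma$. For some $\varepsilon_0>0$ it is NP-hard, given $\Gamma$ and $t$, to distinguish $\tau(\Gamma)\le t$ from $\tau(\Gamma)>(1+\varepsilon_0)t$. In particular, finding a maximum independent set in such a graph is NP-hard.

Our first lemma allows the error variance to be treated as known.

**Lemma 1.** Fix $s$, $a$, $b$ and a finite set of nonnegative rationals. Given $H$ and a vector $\boldsymbol\mu$ with entries in this set, one can construct in polynomial time a design and rational data with positive mean squares such that, for both $\nu'=n-1$ and $\nu'=\nu$, the function

$$\nu'\log Q(\mathbf x)+\sum_Sd_S\log\lambda_S-F_{\boldsymbol\mu}(\mathbf x)$$

varies by at most 1 on $[0,\infty)^r$. Moreover, $n$ can be made to exceed any given constant multiple of $r^2$.

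*Proof.* We use the polynomial construction of Bush (1952). For a prime $p$, take a field of characteristic $p$ with between $K$ and $pK$ elements, and assign distinct elements to the factors. Runs are polynomials of degree at most three. The level of a factor is the image of the polynomial's value at that element under a fixed linear map onto $\mathbb F_p$. Interpolation shows that this array has strength four. For general $s$, take the product of these arrays over the prime factors of $s$, counted with multiplicity. The result has size polynomial in $K$. Replicate it at least twice, until $n\ge Cr^2$ for a large constant $C$.

Each analysis of variance space contains an explicit nonzero integer vector: a contrast, a product of two contrasts, or a difference of replicate runs. Let $\mathbf y$ be a combination of these vectors with nonzero rational coefficients, chosen so that $|\mathrm{SSE}-n|\le1$ and $\sum_Sd_S|m_S-\mu_S|\le1/4$.

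The function $R=Q-\mathrm{SSE}$ is nonnegative and $O(r)$, and $\nu'=n+O(r)$. Hence, uniformly in $\mathbf x$,

$$\nu'\log(Q/\mathrm{SSE})=R+O(r^2/n).$$

The remainder is at most $1/4$ in absolute value for large $C$, and $R$ is within $1/4$ of $\sum_Sd_S\mu_S/\lambda_S$. □

The second lemma supplies a factor with two competing states. Let $\Delta=s+2=d+3$, and for $\mathbf x\in[0,\infty)^\Delta$ put

$$J_\mu(\mathbf x)=d\sum_e\{\ell(1+x_e,\mu)-\mu\}+\log\Big(1+\sum_ex_e\Big).$$

**Lemma 2.** There is a $t^*>0$ with the following property. Whenever $0<t_-<t^*<t_+$ and $\kappa>0$, there is a rational $\mu>0$ such that $-\kappa<\min J_\mu<0$ and $\{J_\mu<0\}\subset(t_-,t_+)^\Delta$.

*Proof.* We have $J_\mu(\mathbf0)=0$. For $\mathbf x\ne\mathbf0$, $J_\mu(\mathbf x)<0$ exactly when $\mu$ exceeds

$$R(\mathbf x)=\frac{d\sum_e\log(1+x_e)+\log(1+\sum_ex_e)}{d\sum_ex_e/(1+x_e)}.$$

This ratio tends to $1+1/d$ at the origin and to infinity at infinity. On the diagonal,

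$$R(t\mathbf1)=\Big(1+\frac1d\Big)\Big\{1+\frac{d+2-\Delta}{2(d+1)}\,t+O(t^2)\Big\},$$

which is less than $1+1/d$ for small $t>0$. So $R$ attains a minimum $\mu^*<1+1/d$.

Any minimizer of $R$ also minimizes $J_{\mu^*}$, with value zero. Writing $z=1+\sum_ex_e$, it must satisfy $d(\lambda_e-\mu^*)+\lambda_e^2/z\ge0$, with equality when $x_e>0$. The left side is strictly increasing in $\lambda_e$, so all coordinates are equal.

The critical points of $t\mapsto J_{\mu^*}(t\mathbf1)$ solve the quadratic equation

$$d(1+t-\mu^*)(1+\Delta t)+(1+t)^2=0.$$

Two positive minimizers would give a third root by Rolle's theorem. Thus $R$ has a unique minimizer $t^*\mathbf1$, and its infimum outside $(t_-,t_+)^\Delta$ exceeds $\mu^*$. Finally, $J_\mu\ge-d\Delta(\mu-\mu^*)$ for $\mu>\mu^*$. Any rational $\mu$ slightly above $\mu^*$ therefore has the required properties. □

Fix rationals $t_-<t^*<t_+<2t_-$ and put $\mu'=1+t_+$. The function

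$$\phi(z)=\min_{\lambda\ge z}\ell(\lambda,\mu')-\ell(\mu',\mu')$$

is nondecreasing, vanishes for $z\le\mu'$, and is positive for $z>\mu'$. Apply Lemma 2 with $\kappa=\phi(1+2t_-)$, and write $\min J_\mu=-c$, so that $0<c<\kappa$. All these constants depend only on $s$.

Given a 3-regular graph $\Gamma$, form $H$ by subdividing each edge once and attaching $\Delta-3$ leaves to each original vertex. Set $\mu_v=0$ at original vertices, $\mu_i=\mu'$ at new vertices, and $\mu_e=\mu$ on all edges. Minimizing $F_{\boldsymbol\mu}/d$ over the main effect coordinates leaves, up to a constant,

$$\Phi=\sum_{v\text{ original}}J_\mu\big((x_e)_{e\ni v}\big)+\sum_{i\text{ new}}\phi(z_i).$$

Let $\iota$ be the independence number of $\Gamma$. Put a minimizer of $J_\mu$ at each vertex of a maximum independent set and zero elsewhere. Every $\phi$ term vanishes, so $\min\Phi\le-c\iota$.

Conversely, given any $\mathbf x$, let $I$ be the set of original vertices at which every incident $x_e$ exceeds $t_-$. Let $e(I)$ be the number of edges of $\Gamma$ inside $I$. Then

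$$\Phi\ge-c|I|+\kappa\,e(I)\ge-c\{|I|-e(I)\}.$$

Deleting an endpoint of each such edge yields an independent set of size at least $-\Phi/c$.

Now construct data by Lemma 1. Minimizing (2.3) over $\sigma_\epsilon^2$ gives $(n-1)\log Q+\sum_Sd_S\log\lambda_S$ plus a constant. A point where $\log L_r$ is within 1 of its maximum therefore has $F_{\boldsymbol\mu}\le\min F_{\boldsymbol\mu}+3$. It yields an independent set of size at least $\iota-3/(dc)$. Apply this to more than $3/(dc)$ disjoint copies of the input graph. In at least one copy the resulting independent set is maximum.

To include all two-factor interactions, add the missing edges of $H$ with $\mu_e=0$. After minimization over the main effect coordinates, $F_{\boldsymbol\mu}$ is nondecreasing in each added coordinate, and it is unchanged when they all vanish. Both bounds above remain valid. □

### A.3 Proof of Theorem 3 and Corollary 1

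Here $1\le\alpha<d/2$. Put $k=d/2-1$.

*Step 1: integrating out the main effects.* Under $\pi_{\boldsymbol\mu}$, the edge coordinates have density proportional to $\exp\{-\sum_eW_e(x_e)-\sum_iV_i(z_i)\}$, where

$$W_e(x)=D\,\ell(1+x,\mu_e)-(\alpha-1)\log x,$$

$$e^{-V_i(z)}=\int_z^\infty(\lambda-z)^{\alpha-1}\lambda^{-d/2}e^{-d\mu_i/(2\lambda)}\,d\lambda.$$

Since $\alpha\ge1$, $V_i$ is nondecreasing. Substituting $z=e^t$ and $\lambda=e^{t+v}$ gives

$$e^{-V_i(e^t)}=e^{(\alpha-d/2)t}\int_0^\infty(e^v-1)^{\alpha-1}e^{(1-d/2)v}\exp(-d\mu_ie^{-t-v}/2)\,dv.$$

The integrand is nondecreasing in $t$ and log-concave in $(t,v)$. Marginals of log-concave functions are log-concave (Prékopa 1973), so $V_i(e^t)$ is convex in $t$, with slope at most $d/2-\alpha$. Writing $\kappa_i=zV_i'(z)$, we obtain

$$0\le\kappa_i\le k,\qquad V_i''(z)\ge-\kappa_i/z^2. \tag{A.2}$$

*Step 2: the change of scale.* Fix an edge, drop its subscript, and write $\lambda=1+x$. Define

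$$M=D(\mu-1)_+,\qquad p(x)=\frac{1-Mx}{3(1+Mx)},\qquad\gamma(x)=\frac1\lambda+\frac{p(x)}{x\lambda},$$

$$h(x)=\exp\int_1^x\gamma(t)\,dt,\qquad w(x)=\int_1^x\frac{dt}{h(t)}.$$

Put $A=W''+\gamma W'-\gamma'-\gamma^2$ and $\omega=1-x\gamma=(1-p)/\lambda$. We claim that

$$xA\ge k\omega^2/2\qquad\text{for all }x>0. \tag{A.3}$$

The term $-(\alpha-1)\log x$ contributes $(\alpha-1)\omega/x^2\ge0$ to $A$. Differentiating the other terms gives

$$x\lambda^2A\ge Dp(1-\mu)+D\mu(1+p)\frac x\lambda+\frac{p(1-p)}x-\lambda p'. \tag{A.4}$$

We must show that the right side is at least $(d-2)(1-p)^2/4$.

Suppose first that $\mu\ge1$. Then $Dp(1-\mu)=-pM$. Also $|p|\le1/3$, $p'\le0$, $-xp'=(1-9p^2)/6$, and $p(1-Mx)=3p^2(1+Mx)\ge3p^2$. Hence

$$x\Big\{-pM+\frac{p(1-p)}x-\lambda p'\Big\}\ge2p^2+\frac{1-9p^2}6\ge\frac16.$$

Using $1/x=\lambda/x-1$ and the arithmetic-geometric mean inequality, the right side of (A.4) is at least

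$$\frac1{6x}+\frac{d^2x}{3\lambda}\ \ge\ \frac{\sqrt2\,d}3-\frac16\ \ge\ \frac{4(d-2)}9\ \ge\ \frac{(d-2)(1-p)^2}4.$$

If $\mu<1$, then $p\equiv1/3$, and the right side of (A.4) is at least

$$\frac2{9x}+\frac{d^2x}{6\lambda}\ \ge\ \frac{2d}{\sqrt{27}}-\frac29\ \ge\ \frac{d-2}9=\frac{(d-2)(1-p)^2}4.$$

This proves (A.3).

*Step 3: convexity.* The variables $w_e$ range over a product of intervals. Their density is proportional to $e^{-U}$, where $U=\sum_e(W_e-\log h_e)+\sum_iV_i$. We have $dx/dw=h$ and $d^2x/dw^2=\gamma h^2$. The second derivative of $U$ in the direction $(v_e/h_e)_{e\in E}$ is therefore

$$\sum_i\Big[\sum_{e\ni i}\Big(\frac{A_e}2+\frac{\kappa_i\gamma_e}{z_i}\Big)v_e^2+V_i''(z_i)\Big(\sum_{e\ni i}v_e\Big)^2\Big].$$

The Cauchy–Schwarz inequality gives $(\sum_{e\ni i}v_e)^2\le(z_i-1)\sum_{e\ni i}v_e^2/x_e$. By (A.2) and (A.3), the $i$th bracket is at least

$$\kappa_i\sum_{e\ni i}\frac{v_e^2}{x_e}\Big(\frac{\omega_e^2}4+\frac{1-\omega_e}{z_i}-\frac{z_i-1}{z_i^2}\Big)=\kappa_i\sum_{e\ni i}\frac{v_e^2}{x_e}\Big(\frac{\omega_e}2-\frac1{z_i}\Big)^2\ge0.$$

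This proves part 1.

*Step 4: sampling with known error variance.* We use the following result of Lovász and Vempala (2006). Let $f$ be a log-concave function on $\mathbb R^j$, given by an evaluation oracle and supported in a ball of radius $R$. Suppose that its upper level sets of probability at least $1/8$ contain a ball of radius $R'$, and that a point is known where $f$ is within a constant factor of its maximum. Then $f$ can be sampled within $\delta$, and integrated to relative error $\delta$ with probability $1-\delta$, in time polynomial in $j$, $1/\delta$ and $\log(R/R')$.

Suppose in particular that $f=e^{-U}$, with $U$ convex and $L$-Lipschitz on a box whose sides lie in $[1/L,L]$. Then the time is polynomial in $j$, $1/\delta$ and $\log L$. The ellipsoid method supplies the starting point. The level sets in question are convex subsets of the box with volume at least $(jL)^{-j}/(8e)$, so $\log(R/R')$ is polynomially bounded.

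We now restrict our density to such a box. Given the other edge coordinates, the density of $x_e$ has logarithmic derivative at least $-(D+2k)$, so it is bounded by $D+2k$. Thus

$$\Pr(x_e<1/T)\le(D+2k)/T.$$

Since the $V_i$ are nondecreasing, $x_e$ is stochastically smaller than a variable with density proportional to $e^{-W_e}$. For $x\ge\bar\mu=\max(1,\mu_e)$, this function lies between $(2e)^{-D}x^{\alpha-1-D}$ and $x^{\alpha-1-D}$. Hence, for $T\ge\bar\mu$,

$$\Pr(x_e>T)\le(2e)^D(\bar\mu/T)^{D-\alpha}.$$

So we lose mass at most $\delta$ by restricting every $x_e$ to $[1/T,T]$, with $\log T$ polynomial in $n$, $\log(1/\delta)$ and $\log\max_e\bar\mu$.

Since $|x\gamma|\le1$, we have $1/T\le h\le T$ on this interval. The corresponding box in the $w_e$, and the Lipschitz constant of $U$ on it, therefore have $\log L$ polynomially bounded. Evaluating $U$ requires only explicit one-dimensional integrals and the inverses of the increasing functions $w_e$. Series expansion on dyadic intervals and bisection give these to polynomially many bits in polynomial time.

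Given the edge coordinates, the $x_i$ are independent and can be drawn by one-dimensional inversion. We can thus both sample $\pi_{\boldsymbol\mu}$ and estimate its normalizing constant.

*Step 5: unknown error variance.* Let $f(t)\propto\exp(\nu t/2-e^t/2)$ be the density of $\log\chi^2_\nu$. Since $a$ and $b$ are fixed rationals, $\nu$ is bounded away from zero, and $\nu=O(n)$. The density $f$ is unimodal, has maximum $O(\sqrt n)$, and has exponentially decreasing tails.

Consequently there is an equally spaced grid $\{t_j\}$ such that $\sum_jf(t_j+\log Q)$ is constant, up to a factor $1\pm\delta$, for $Q\in[\mathrm{SSE},\mathrm{SST}]$. Its size and length are polynomial in $n$, $1/\delta$ and $\log(\mathrm{SST}/\mathrm{SSE})$. Multiplying (2.4) by this sum shows that the posterior is, up to the same factor, proportional to

$$\sum_j\exp\Big(\frac{\nu t_j-e^{t_j}\mathrm{SSE}}2\Big)\,e^{-F_{\boldsymbol\mu^{(j)}}(\mathbf x)/2}\prod_Sx_S^{\alpha-1},\qquad\mu_S^{(j)}=e^{t_j}m_S.$$

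Estimate the mass of each component by Step 4, select a component with the estimated probabilities, and sample from it. The total error is $O(\delta)$ if each call uses tolerance $\delta$ divided by the grid size. For rational data, $\log(\mathrm{SST}/\mathrm{SSE})$ is polynomial in the input length. This proves part 2.

For Corollary 1, note that the instances in Section A.2 satisfy (2.5) under flat priors when $s\ge4$ and $n$ is a large multiple of $r^2$. If the supposed algorithm uses at most $T$ draws, replace them by draws within $1/(10T)$ from part 2. This gives an ordinary randomized polynomial time algorithm that finds a maximum independent set with probability greater than $1/2$. Independence can be verified, so NP = RP. □

### A.4 Proof of Theorem 4

We make the posterior concentrate on nearly minimal vertex covers. Luby and Vigoda (1999) used the same route from hardness of approximation to hardness of sampling for weighted independent sets. Throughout, $\alpha\le1/4$, and $C$ denotes constants depending only on $s$.

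*Step 1: one interaction.* With $\lambda=1+x$, define the measure

$$P(dx)=m^Dx^{\alpha-1}\lambda^{-D}e^{-Dm/\lambda}\,dx,\qquad x>0.$$

The mass $P([0,1])$ is continuous in $m$, and

$$\alpha^{-1}(m/2)^De^{-Dm}\le P([0,1])\le\alpha^{-1}m^De^{-Dm/2}.$$

For each small $\alpha$ we can therefore fix a rational $m>1$ with $1\le P([0,1])\le2$. The lower bound shows that $m\to\infty$ as $\alpha\to0$. The upper bound gives

$$\alpha\le m^De^{-Dm/2}, \tag{A.5}$$

so $m^\alpha\to1$.

For $x>1$ we have $x^{\alpha-1}\le2\lambda^{\alpha-1}$. Substituting $\lambda=mt$ gives, for $0\le j\le d/2$,

$$\int_1^\infty(m/\lambda)^jP(dx)\le2m^\alpha\int_0^\infty t^{\alpha-1-D-j}e^{-D/t}\,dt\le C. \tag{A.6}$$

Directly from the definition, $P([m,2m])\ge1/C$.

*Step 2: the main effects.* If $\mu_i=0$, integrating out $x_i$ gives a constant multiple of $z_i^{\alpha-d/2}$. If $\mu_i=m$, it gives a constant multiple of

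$$\psi(z_i)=\alpha\int_0^\infty x^{\alpha-1}f\Big(\frac{z_i+x}m\Big)\,dx,\qquad f(t)=t^{-d/2}e^{-d/(2t)}.$$

The function $f$ is at most 1 and increases on $(0,1)$. The ranges $x\le1$, $1<x\le m$ and $x>m$ contribute at most $1$, $m^\alpha-1$ and $C\alpha$ to $\psi$. The first contribution is at most $f(4/m)$ if $z\le3$ and $m\ge4$. It is at least $\min_{[1,6]}f$ if $m\le z\le5m$. By (A.5), for all small $\alpha$,

$$\psi\le C,\qquad\psi\le m^{-d/2}\ \text{ on }[1,3],\qquad\psi\ge1/C\ \text{ on }[m,5m]. \tag{A.7}$$

*Step 3: the reduction.* Let $\Gamma$ be 3-regular with $N$ vertices, and form $H$ by subdividing each edge once. Set $\mu_v=0$ at original vertices and $\mu_S=m$ for all other terms. Under $\pi_{\boldsymbol\mu}$, the $3N$ edge coordinates have a law proportional to

$$\prod_{v\text{ original}}z_v^{\alpha-d/2}\ \prod_{i\text{ new}}\psi(z_i)\ \prod_eP(dx_e). \tag{A.8}$$

Call an edge *on* if $x_e>1$. Let $I$ be the set of original vertices that meet an on edge, and let $B$ be the set of new vertices that meet none. Adding to $I$ one neighbor of each member of $B$ gives a vertex cover of $\Gamma$ of size at most $|I|+|B|$.

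Fix the set of on edges. For $v\in I$, choose an on edge $e\ni v$ and use

$$z_v^{\alpha-d/2}\le Cm^{-d/2}(m/\lambda_e)^{d/2-\alpha}.$$

For the other original vertices use $z_v^{\alpha-d/2}\le1$. For new vertices use (A.7), noting that $z_i\le3$ when $i\in B$. Each edge meets exactly one original vertex, so we can integrate edge by edge with (A.6) and $P([0,1])\le2$. This pattern has mass at most $C^Nm^{-d(|I|+|B|)/2}$ under (A.8).

For a lower bound, take a minimum vertex cover, of size $\tau$. Restrict the edges at its vertices to $[m,2m]$ and all other edges to $[0,1]$. Then $z_v\le7m$ on the cover, $z_v\le4$ off it, and $z_i\in[m,5m]$ at every new vertex. The total mass of (A.8) is thus at least $C^{-N}m^{-d\tau/2}$.

There are $8^N$ patterns, and $\tau\ge N/2$ because $\Gamma$ is 3-regular. Hence

$$\pi_{\boldsymbol\mu}\{|I|+|B|>(1+\varepsilon_0)\tau\}\le\big(8C^2m^{-d\varepsilon_0/4}\big)^N.$$

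Choose $\alpha_0$ so small that the right side is at most $8^{-N}$ for all $\alpha<\alpha_0$.

For any such fixed $\alpha$, the number $m$ is a constant, and we construct data by Lemma 1. Taking $n$ to be a large enough multiple of $r^2$ ensures (2.5). When $s\ge4$ it also ensures (3.1), since $\Delta=3$. By Lemma 1 and (2.4), the posterior density is at most $e^{1/2}\pi_{\boldsymbol\mu}$.

A sampler within $1/2$ therefore produces a vertex cover of size at most $(1+\varepsilon_0)\tau$ with probability at least $1/4$. Accepting when the cover has size at most $(1+\varepsilon_0)t$ solves the NP-hard problem stated in Section A.2, with one-sided error. If the sampler runs in polynomial time, then NP = RP. □
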